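# Assortment Planning with Precomputed Sponsored Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sponsored assortment model of Tang, Cai, Yuan and Han, the best placement of the sponsored products depends on the organic products that compete with them. We ask how much revenue survives if a menu of $m$ sponsored layouts must be fixed before the organic catalog is known. Once it is known, the platform picks the best menu layout and organic plan, and may leave organic positions empty. Under the multinomial logit (MNL) model, the worst-case fraction of optimal revenue retained by the best menu is exactly $\cos(\pi/2m)$. A menu meeting any rational target up to this value can be computed in polynomial time. Under a mixture of $d\ge2$ MNL models, the worst-case fraction tends to exactly $1/2$ as $m$ grows. Each fixed positive fraction below $1/2$ takes $2^{\Theta(d)}$ layouts, and the best fraction available with polynomially many layouts is $\Theta(1/\sqrt d)$. These guarantees for mixtures are existence results: in polynomial time, $\Omega(1/d)$ is attainable, while $d^{-1+\delta}$ is not unless P = NP.

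## 1. Introduction

A product page on an online marketplace combines two decisions. Sponsored products must be placed in positions that their advertisers have won, and organic products fill the remaining positions. The decisions interact because all displayed products compete for the same customer.

Tang et al. (2024) model this interaction with position-dependent MNL weights. For constrained organic selections, their algorithm considers only two layouts of the sponsored products: one with the largest stand-alone revenue and one with the smallest total weight. If the organic side is solved exactly, the better of the two earns at least half of the optimum.

Neither layout depends on the organic products. Both could be computed when the auction closes and then reused as organic inventory, commissions and constraints change. This suggests a question:

*"How many sponsored layouts must a platform prepare in advance so that one of them is nearly optimal for every organic catalog?"*

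For a single MNL model we give an exact answer. The best worst-case guarantee with $m$ layouts is $\cos(\pi/2m)$ (Theorem 1). The pair used by Tang et al. can lose half of the revenue, whereas a well-chosen pair retains 70.7%. Five layouts retain 95%, and twelve retain 99%. These figures hold for every number of products, every range of weights and every downward-closed organic constraint.

The answer changes when one page must serve $d\ge2$ customer segments. No menu size that depends only on $d$ guarantees more than $1/2$, while $(1/\epsilon)^{O(d)}$ layouts guarantee $1/2-\epsilon$ (Theorem 2). Menus of size polynomial in $d$ guarantee $\Theta(1/\sqrt d)$ at best, and menus attaining this order exist (Theorem 3). Finding them is NP-hard (Proposition 1).

To our knowledge, this question has not been studied. Preparing a few solutions in advance is the theme of finite adaptability (Bertsimas and Caramanis 2010). El Housni and Hennebelle (2026) study a different commitment problem under MNL, in which one set of eligible products is fixed before random availabilities are revealed.

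The work closest to Theorem 1 concerns regret-minimizing sets, introduced by Nanongkai et al. (2010). In the plane, the worst-case regret of $m$ points is known to have order $1/m^2$ (Agarwal et al. 2017), and our hard instance adapts the quarter-circle example of that literature. We reduce the menu problem to the planar problem and determine its exact value for every $m$, which we have not seen stated before. The extremal instances have $m+1$ points, as in the polygon approximation results of Ahn et al. (2007).

For mixtures, we use the method that Alon et al. (2006) developed for majority tournaments, which combines fractional domination with VC dimension. Harutyunyan et al. (2017) bound fractional domination in general digraphs. A threshold of $1/2$ also appears for dominating sets in elections (Charikar et al. 2025, Bourneuf et al. 2025), where the electorate is fixed. In our problem the unknown catalog determines both how much each segment matters and how it ranks the layouts. The square-root trade-off in Theorem 3 parallels a theorem of Barvinok (2012) for linear objectives, although our objective is nonlinear and the proof is different.

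## 2. Preliminaries and Problem Statement

We use the model of Tang et al. (2024), with its data divided into a sponsored part and an organic part.

### 2.1. Layouts and catalogs

A *sponsored instance* has a set $\mathcal S$ of sponsored products and a set $\mathcal R$ of reserved positions, with $|\mathcal S|=|\mathcal R|$. Product $i$ has valid positions $\mathcal R_i\subseteq\mathcal R$, revenue $r_i\ge0$ and weights $w(i,t)\ge0$. The instance also specifies the no-purchase weight $w_0>0$. A *layout* is a bijection $x:\mathcal S\to\mathcal R$ with $x(i)\in\mathcal R_i$ for all $i$. The set $\mathcal X$ of layouts is assumed nonempty.

A *catalog* consists of a finite set $\mathcal O$ of organic products, a finite set $\mathcal P$ of organic positions, nonnegative revenues and weights, and a nonempty downward-closed family $\mathcal I\subseteq2^{\mathcal O}$. An *organic plan* $y$ assigns the products of a set in $\mathcal I$ to distinct positions in $\mathcal P$. The empty plan is always feasible.

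Most of our hard examples are *spotlight instances*. In these, every reserved position is valid for every sponsored product, and only position 1 carries nonzero weights. A layout has *type* $j$ if it puts product $j$ in position 1. If there are $m+1$ sponsored products, any $m$ layouts miss some type.

### 2.2. Choice model

Define

$$A(x)=\sum_{i\in\mathcal S}r_i\,w(i,x(i)),\qquad B(x)=w_0+\sum_{i\in\mathcal S}w(i,x(i)),$$

$$a(y)=\sum_{i\in y}r_i\,w(i,y(i)),\qquad b(y)=\sum_{i\in y}w(i,y(i)).$$

Under the MNL model, the page $(x,y)$ has expected revenue

$$f(x,y)=\frac{A(x)+a(y)}{B(x)+b(y)}.$$

### 2.3. Problem formulation

A *menu* is a nonempty set $M\subseteq\mathcal X$. Its *guarantee* is

$$\gamma(M)=\inf_{\text{catalogs}}\ \frac{\max_{x\in M}\max_y f(x,y)}{\max_{x\in\mathcal X}\max_y f(x,y)},$$

where catalogs with optimal revenue zero are omitted. Given only the sponsored instance, the platform faces the following problem.

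> **P.0** $\quad\max_{M\subseteq\mathcal X}\gamma(M)\quad$ subject to $\quad1\le|M|\le m$.

Let $\Gamma_1(m)$ be the infimum of the value of **P.0** over all sponsored instances. The subscript counts customer segments.

## 3. Worst-Case Optimal Algorithm

We first show that a single parameter captures all catalogs. For $\tau\in[0,1]$, let

$$\ell_x(\tau)=\frac{(1-\tau)A(x)+\tau}{B(x)},\qquad E(\tau)=\max_{x\in\mathcal X}\ell_x(\tau).$$

Each $\ell_x$ is affine and is positive on $(0,1)$. The envelope $E$ is convex and piecewise affine.

**Lemma 1.** *For every menu $M$,*

$$\gamma(M)=\inf_{0<\tau<1}\ \max_{x\in M}\frac{\ell_x(\tau)}{E(\tau)}.$$

*Proof:* Let $c$ be the right-hand side. By continuity, $\max_{x\in M}\ell_x\ge cE$ on $[0,1]$.

Fix a catalog with an optimal page $(x^*,y)$ of revenue $z>0$. As is standard in fractional programming, put

$$s=a(y)-z\,b(y)=zB(x^*)-A(x^*).$$

The empty plan is feasible, so $z\ge A(x^*)/B(x^*)$ and $s\ge0$. Let $L_x=(A(x)+s)/B(x)$. Then $L_{x^*}=z$, and every layout satisfies

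$$f(x,y)=\frac{B(x)L_x+b(y)z}{B(x)+b(y)}.$$

Since $f(x,y)\le z$, this identity gives $L_x\le z$, and hence $f(x,y)\ge L_x$. At $\tau=s/(1+s)$ we have $\ell_x(\tau)=L_x/(1+s)$ and $E(\tau)=z/(1+s)$. Some $x\in M$ therefore has $f(x,y)\ge L_x\ge cz$. This proves $\gamma(M)\ge c$.

Conversely, fix $\tau\in(0,1)$ and let $s=\tau/(1-\tau)$. Consider a catalog with one product, of weight $\delta$ and revenue $s/\delta$. As $\delta\to0$, the best revenue available with layout $x$ tends to $(A(x)+s)/B(x)=\ell_x(\tau)/(1-\tau)$. Hence $\gamma(M)\le\max_{x\in M}\ell_x(\tau)/E(\tau)$. $\Box$

The next lemma is the source of the cosine. It attaches an angle to each pair of lines and shows that these angles obey a reverse triangle inequality.

**Lemma 2.** *Let $m\ge1$ and $0<\sigma_0<\dots<\sigma_m<1$. Let $\ell_0,\dots,\ell_m$ be affine functions that are positive on $(0,1)$. Suppose that $Q_{ij}:=\ell_i(\sigma_j)/\ell_j(\sigma_j)\le1$ for all $i,j$. Then some $i<m$ satisfies*

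$$Q_{i,i+1}Q_{i+1,i}\ge\cos^2(\pi/2m).$$

*Proof:* Define $\theta_{ij}=\arccos\sqrt{Q_{ij}Q_{ji}}\in[0,\pi/2)$. We claim that

$$\theta_{ik}\ge\theta_{ij}+\theta_{jk}\qquad(i<j<k).\tag{1}$$

Write $\alpha=\cos\theta_{ij}$, $\beta=\cos\theta_{jk}$ and $\kappa=\cos\theta_{ik}$.

The ratio $R_{ij}=\ell_i/\ell_j$ is constant or strictly monotone on $(0,1)$. Since $R_{ij}(\sigma_i)\ge1\ge R_{ij}(\sigma_j)$, it is nonincreasing. The same holds for $R_{jk}$. Therefore

$$\kappa^2=\frac{R_{ij}(\sigma_k)}{R_{ij}(\sigma_i)}\cdot\frac{R_{jk}(\sigma_k)}{R_{jk}(\sigma_i)}\le\frac{R_{ij}(\sigma_j)}{R_{ij}(\sigma_i)}\cdot\frac{R_{jk}(\sigma_k)}{R_{jk}(\sigma_j)}=\alpha^2\beta^2.\tag{2}$$

Affine functions form a two-dimensional space, so the matrix $Q$ has rank at most two. Its principal minor on $\{i,j,k\}$ vanishes:

$$0=1-\alpha^2-\beta^2-\kappa^2+Q_{ij}Q_{jk}Q_{ki}+Q_{ik}Q_{kj}Q_{ji}.$$

The last two terms are positive and have product $\alpha^2\beta^2\kappa^2$, so their sum is at least $2\alpha\beta\kappa$. Rearranging gives

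$$(\alpha\beta-\kappa)^2\ge(1-\alpha^2)(1-\beta^2).$$

By (2), $\alpha\beta-\kappa\ge0$. Thus

$$\kappa\le\alpha\beta-\sqrt{(1-\alpha^2)(1-\beta^2)}=\cos(\theta_{ij}+\theta_{jk}),$$

which proves (1). Iterating (1) gives $\sum_{i<m}\theta_{i,i+1}\le\theta_{0m}<\pi/2$. Some summand is therefore below $\pi/2m$. $\Box$

**Constructing the menu.** Fix a target $c\in[0,1)$. Let $\bar\ell_1,\dots,\bar\ell_n$ be the lines that form the pieces of $E$, from left to right. Since $E$ is convex, the set

$$J_j=\{\tau\in[0,1]:\bar\ell_j(\tau)\ge cE(\tau)\}$$

is an interval $[\lambda_j,\mu_j]$ containing the $j$th piece.

Both endpoints are nondecreasing in $j$. Indeed, $\bar\ell_{j+1}\ge\bar\ell_j$ to the right of their common breakpoint, so $\mu_j\in J_{j+1}$. Symmetrically, $\lambda_{j+1}\in J_j$. We cover $[0,1]$ greedily with these intervals.

Step 1: Set $M=\emptyset$, $i=0$ and $\tau_0=0$.

Step 2: Find the largest $j$ with $\lambda_j\le\tau_i$. Add to $M$ a layout whose line is $\bar\ell_j$, and set $\tau_{i+1}=\mu_j$.

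Step 3: If $\tau_{i+1}=1$, return $M$. Otherwise increase $i$ by one and repeat Step 2.

**Lemma 3.** *The returned menu has $\gamma(M)\ge c$. If $c\le\cos(\pi/2m)$, Step 2 is executed at most $m$ times.*

*Proof:* If $\tau_i<1$, some piece of $E$ contains $\tau_i$ and extends to its right. Hence $\tau_{i+1}>\tau_i$, and the algorithm terminates. The selected intervals cover $[0,1]$, so Lemma 1 gives $\gamma(M)\ge c$.

Suppose that Step 2 is executed more than $m$ times, so that $\tau_0<\dots<\tau_m<1$. Put $\sigma_i=\tau_i+\eta$. Choose $\eta>0$ so small that $\sigma_m<1$ and no $\lambda_j$ lies in any $(\tau_i,\sigma_i]$.

If $J_j$ contains $\sigma_i$ with $i<m$, then $\lambda_j\le\tau_i$, and so $\mu_j\le\tau_{i+1}<\sigma_{i+1}$. Thus no interval contains two consecutive points $\sigma_i$.

Let $\ell_i$ be a line among the $\bar\ell_j$ that attains $E(\sigma_i)$. Its interval contains $\sigma_i$, so $Q_{i,i+1}<c$ and $Q_{i+1,i}<c$ for every $i<m$. Lemma 2 then gives $c>\cos(\pi/2m)$. $\Box$

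**Lemma 4.** $\Gamma_1(m)\le\cos(\pi/2m)$.

*Proof:* Fix $0<\eta<\pi/4$, and let $\phi_j=\eta+j(\pi/2-2\eta)/m$ for $j=0,\dots,m$. Take a spotlight instance with

$$w_0=1,\qquad w(j,1)=\frac1{\sin\phi_j}-1,\qquad r_j=\frac{\cot\phi_j}{w(j,1)}.$$

A layout of type $j$ has the line $(1-\tau)\cos\phi_j+\tau\sin\phi_j$.

A menu of at most $m$ layouts misses some type $j$. Choose $\tau$ with $(1-\tau,\tau)$ proportional to $(\cos\phi_j,\sin\phi_j)$. At this point a layout of type $i$ attains the fraction $\cos(\phi_i-\phi_j)$ of $E(\tau)$. By Lemma 1, the guarantee is at most $\cos((\pi/2-2\eta)/m)$. Now let $\eta\to0$. $\Box$

**Combining the bounds.** The envelope need not be listed explicitly. Lemma 10 in the appendix implements Step 2 in polynomial time. Together with Lemmas 3 and 4, this proves our first main result.

**Theorem 1.** *For every $m\ge1$,*

$$\Gamma_1(m)=\cos\frac{\pi}{2m}.$$

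*Given a rational sponsored instance and a rational $0\le c\le\cos(\pi/2m)$, a menu of at most $m$ layouts with guarantee at least $c$ can be computed in time polynomial in $m$ and the input length.*

**Discussion.** The two layouts of Tang et al. do not attain $\Gamma_1(2)=1/\sqrt2$. Take a spotlight instance with $w_0=1$ and three types, whose pairs $(A,B)$ are $(0,1)$, $(H,H)$ and $(1,1+1/H)$. The first has the smallest weight, and the second has the largest stand-alone revenue. Lemma 1 with $\tau=1/2$ bounds the guarantee of this pair by $(H+1)^2/(2H^2)$, which tends to $1/2$.

The covering argument applies to any finite family of lines that are positive on $(0,1)$. Hence every finite set in $\mathbb R^2_{\ge0}$ has a subset of at most $m$ points that preserves the maximum of every linear function with nonnegative coefficients to within the factor $\cos(\pi/2m)$. The points in Lemma 4 show that this factor is sharp. The worst-case regret ratio of $m$ points in the plane is therefore exactly $1-\cos(\pi/2m)$.

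## 4. Extension: Incorporating Multiple Customer Segments

Suppose now that a customer belongs to segment $g\in[d]$ with probability $p_g>0$, where $d\ge2$. Each segment has its own weights $w_g(i,t)\ge0$ and no-purchase weight $w_{0,g}>0$. Revenues are common to all segments, and all segments see the same page. Define $A_g,B_g,a_g,b_g$ as before, and let

$$F_g(x,y)=p_g\,\frac{A_g(x)+a_g(y)}{B_g(x)+b_g(y)},\qquad f(x,y)=\sum_{g=1}^dF_g(x,y).$$

The probabilities $p_g$ are part of the sponsored instance. Let $\Gamma_d(m)$ be the infimum of the value of **P.0** over instances with $d$ segments.

**Lemma 5.** *For all $d\ge2$ and $m\ge1$, we have $\Gamma_d(m)\le1/2$.*

*Proof:* A segment can be split into identical copies, so assume $d=2$. Take a spotlight instance with $p_g=1/2$, $w_{0,g}=1$ and zero sponsored revenues. For $H>1$, choose the weights so that type $j\in\{0,\dots,m\}$ has

$$(B_1,B_2)=(H^{2j},H^{2(m-j)}).$$

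Suppose that the menu misses type $j$. Offer one organic product with revenue 1 and weights $(H^{2j+1},H^{2(m-j)+1})$. Type $j$ earns $H/(H+1)$. Under any other type, one of the two segments buys this product with probability at most $1/(H+1)$. The menu thus earns at most $\frac12+\frac1{2(H+1)}$. Now let $H\to\infty$. $\Box$

To prove positive results, we compare optimal pages two at a time. A *scenario* is a page $(x,y)$ that is optimal for some catalog and has revenue $z=f(x,y)>0$. A layout $x'$ *$c$-serves* this scenario if $f(x',y)\ge cz$. If every scenario is $c$-served by a layout of $M$, then $\gamma(M)\ge c$.

Call two scenarios *$c$-compatible* if the layout of at least one of them $c$-serves the other. The next lemma follows the method of Alon et al. (2006).

**Lemma 6.** *Let $\Sigma$ be a set of scenarios, $0<c\le1$ and $N\ge2$. Suppose that, for every finitely supported distribution on $\Sigma$, two independent draws are $c$-compatible with probability at least $1/N$. Then some set of $O(N\log N\cdot d\log d)$ layouts $c$-serves all scenarios in $\Sigma$.*

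*Proof:* We may assume that $\Sigma$ is nonempty. Let $G_\sigma\subseteq\mathcal X$ be the set of layouts that $c$-serve $\sigma$. It contains the layout of $\sigma$. Only finitely many such sets occur, and we keep one scenario for each. Consider the following linear program.

> **P.1** $\quad\min\sum_{x}q_x\quad$ subject to $\quad\sum_{x\in G_\sigma}q_x\ge1$ for all $\sigma$, $\quad q\ge0$.

Let $T$ be its value. By duality, there are weights $\nu_\sigma\ge0$ with total $T$ such that $\sum_{\sigma:x\in G_\sigma}\nu_\sigma\le1$ for every layout $x$.

Draw two scenarios independently from $\nu/T$. Given either draw, its layout $c$-serves the other with probability at most $1/T$. Hence $1/N\le2/T$. An optimal solution of **P.1**, divided by $T$, is thus a distribution on $\mathcal X$ under which every $G_\sigma$ has probability at least $1/(2N)$.

We now apply the net theorem of Haussler and Welzl (1987), in the form given by Komlós et al. (1992). For a finite set system of VC dimension at most $v$, a probability distribution and $0<\delta\le1/2$, some $O((v/\delta)\log(1/\delta))$ points meet every set of probability at least $\delta$. Lemma 11 in the appendix gives $v=O(d\log d)$, and we take $\delta=1/(2N)$. $\Box$

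**Lemma 7.** *For $0<\epsilon<1/2$, every instance has a menu of $(1/\epsilon)^{O(d)}$ layouts with guarantee at least $1/2-\epsilon$.*

*Proof:* Let $\rho_g(x)=p_gA_g(x)/B_g(x)$ and $\rho=\max_x\sum_g\rho_g(x)$. The empty plan is feasible, so every scenario has $z\ge\rho$.

For a scenario $(x,y)$, put $u_g=F_g(x,y)/z$, so that $\sum_gu_g=1$. Give the scenario a label with three parts:

- the vector $(\lfloor du_g/\epsilon\rfloor)_g$;
- the vector $(\lfloor d\rho_g(x)/(\epsilon\rho)\rfloor)_g$, taken to be zero if $\rho=0$;
- the set $\{g:p_ga_g(y)\ge\rho_g(x)b_g(y)\}$.

Each of the two vectors has nonnegative integer entries with sum at most $d/\epsilon$. There are $\binom{d+\lfloor d/\epsilon\rfloor}{d}\le(e+e/\epsilon)^d$ such vectors. The number of labels is therefore at most $N=2^d(e+e/\epsilon)^{2d}$, and two independent draws share a label with probability at least $1/N$. By Lemma 6, it suffices to show that scenarios with the same label are $(1/2-\epsilon)$-compatible.

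Let $(x,y)$ and $(x',y')$ share a label, and use primes for the quantities of the second scenario. Fix $g$, and define for $t>0$

$$\psi(t)=\frac{\rho_g(x)\,t+p_ga_g(y)}{t+b_g(y)}=\rho_g(x)+\frac{p_ga_g(y)-\rho_g(x)b_g(y)}{t+b_g(y)}.$$

Define $\tilde\psi$ in the same way from $(x',y')$. We have $\psi(B_g(x))=F_g(x,y)$. The second part of the label gives $|\rho_g(x)-\rho_g(x')|\le\epsilon\rho/d$, so

$$F_g(x',y)\ge\psi(B_g(x'))-\epsilon\rho/d.$$

The symmetric statements hold for $\tilde\psi$.

By the third part of the label, $\psi$ and $\tilde\psi$ are both nonincreasing or both increasing. Consequently,

$$\psi(B_g(x'))\ge\psi(B_g(x))\qquad\text{or}\qquad\tilde\psi(B_g(x))\ge\tilde\psi(B_g(x')).$$

In the first case, $F_g(x',y)/z\ge u_g-\epsilon/d$. In the second, $F_g(x,y')/z'\ge u'_g-\epsilon/d\ge u_g-2\epsilon/d$, by the first part of the label. All terms are nonnegative, so summing over $g$ gives

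$$\frac{f(x',y)}{z}+\frac{f(x,y')}{z'}\ge1-2\epsilon.$$

One of the two ratios is at least $1/2-\epsilon$. $\Box$

Lemmas 5 and 7 identify the limit of what bounded menus can do.

**Theorem 2.** *For every $d\ge2$, we have $\lim_{m\to\infty}\Gamma_d(m)=1/2$. For $0<\epsilon<1/2$, a guarantee of $1/2-\epsilon$ is attainable with $(1/\epsilon)^{O(d)}$ layouts, regardless of the number of products.*

### 4.1. Menus of subexponential size

Smaller menus require a way to compare scenarios whose revenue comes from different segments. The next lemma shows that two independent revenue profiles often overlap substantially.

**Lemma 8.** *Let $k$ be an integer with $1\le k\le d/4$. Put $\omega=\sqrt{k/d}$ and $L=\binom{d+k-1}{k}$. If $u,u'$ are independent, identically distributed probability vectors in $\mathbb R^d$, then*

$$\Pr\Big[\sum_g\min(u_g,u'_g)\ge\omega/8\Big]\ge\frac1{5L}.$$

*Proof:* Call $\sum_g\min(u_g,u'_g)$ the overlap, and let $h=\omega/k$. We divide probability vectors into two kinds.

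Case 1: $\sum_g\lfloor u_g/h\rfloor\ge k$. By a fixed rule, assign to $u$ a nonnegative integer vector $n$ with $\sum_gn_g=k$ and $hn\le u$. This creates at most $L$ classes. Two vectors in the same class have overlap at least $hk=\omega$.

Case 2: $\sum_g\lfloor u_g/h\rfloor<k$. Put $v_g=u_g-h\lfloor u_g/h\rfloor$. Then $0\le v_g\le\min(h,u_g)$ and $\sum_gv_g\ge1-\omega\ge1/2$. Condition on both $u$ and $u'$ being of this kind, which leaves them independent and identically distributed. Since $\min(v_g,v'_g)\ge v_gv'_g/h$, their expected overlap is at least

$$\frac1h\sum_g(\mathbb E\,v_g)^2\ge\frac1{4dh}=\frac\omega4.$$

The overlap never exceeds 1, so it is at least $\omega/8$ with conditional probability at least $\omega/8$.

Let $\pi_1,\dots,\pi_L$ be the probabilities of the classes in Case 1, and let $\pi_0$ be the probability of Case 2. By the Cauchy–Schwarz inequality, the required probability is at least

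$$\frac\omega8\pi_0^2+\sum_{i=1}^L\pi_i^2\ge\frac1{L+8/\omega}.$$

Finally, $8/\omega\le8\sqrt d\le4d\le4L$. $\Box$

The hard instances come from set families with small intersections.

**Lemma 9.** *Suppose that $T_0,\dots,T_m\subseteq[d]$ each have size $t\ge1$, and that any two share at most $s$ elements. Then $\Gamma_d(m)\le s/t$.*

*Proof:* Take a spotlight instance with $p_g=1/d$, $w_{0,g}=1$ and zero sponsored revenues. In position 1, product $j$ has weight 0 for segments in $T_j$ and weight $H$ for the others.

If the menu misses type $j$, offer one organic product with revenue 1, weight 1 for segments in $T_j$, and weight 0 otherwise. Type $j$ earns $t/(2d)$. Every other type earns at most $s/(2d)+1/H$. Now let $H\to\infty$. $\Box$

Let $m_d(c)$ be the smallest $m$ with $\Gamma_d(m)\ge c$.

**Theorem 3.** *Let $d\ge16$.*

1. *Every instance has a menu of $O(d^2\log^2d)$ layouts with guarantee at least $1/(32\sqrt d)$. Conversely, $\Gamma_d(m)\le8K/\sqrt d$ whenever $m\le d^K$.*
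2. *For $1/\sqrt d\le c\le1/3$, we have $2^{c^2d/7-1}\le m_d(c)\le2^{O(c^2d\log(1/c))}$.*
3. *For each fixed $c\in(0,1/2)$, we have $m_d(c)=2^{\Theta(d)}$ as $d\to\infty$.*

*Proof:* We first construct the menus. Take $k,\omega,L$ as in Lemma 8, and include a layout that maximizes $f(x,\emptyset)$. For a scenario $(x,y)$, write its organic revenue as

$$z^{\mathrm o}=\sum_g\frac{p_ga_g(y)}{B_g(x)+b_g(y)}.$$

If $z^{\mathrm o}<z/2$, then $f(x,\emptyset)\ge z-z^{\mathrm o}>z/2$. The included layout then earns at least half of the optimum with the empty plan. This step is the revenue split of Tang et al. (2024).

Let $\Sigma$ consist of the remaining scenarios. For each of them, let $u_g$ be the share of $z^{\mathrm o}$ that comes from segment $g$. Organic revenue from segment $g$ is nonincreasing in $B_g$, so

$$f(x',y)\ge\frac z2\sum_{g:\,B_g(x')\le B_g(x)}u_g.$$

Applying this in both directions to two scenarios in $\Sigma$ gives

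$$\frac{f(x',y)}z+\frac{f(x,y')}{z'}\ge\frac12\sum_g\min(u_g,u'_g).$$

By Lemma 8, two independent draws are $(\omega/32)$-compatible with probability at least $1/(5L)$. Lemma 6 now yields a menu with

$$|M|=O(L\log L\cdot d\log d),\qquad\gamma(M)\ge\tfrac1{32}\sqrt{k/d}.\tag{3}$$

Taking $k=1$ gives the menu in part 1.

For part 2, take $k=\lceil1024c^2d\rceil\le1025c^2d$. If $k\le d/4$, then $d\le L\le(2ed/k)^k\le(1/c)^{2k}$, and (3) gives the stated size. Otherwise $c^2>1/4100$, and Lemma 7 with $\epsilon=1/6$ suffices. Lemma 7 also gives the menu in part 3.

We turn to the limits on menus, using Reed–Solomon codes for part 1. Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and put $s=\lfloor\log_qm\rfloor$. Since $q\ge d^{1/4}$, we have $s\le4K$. There are $q^{s+1}>m$ polynomials over $\mathbb F_q$ of degree at most $s$. Their graphs are $q$-element subsets of a set of size $q^2\le d$, and any two share at most $s$ points. Lemma 9 gives $\Gamma_d(m)\le s/q\le8K/\sqrt d$.

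For parts 2 and 3 we use the greedy Gilbert–Varshamov construction. Given $0<c<1$, let $q=\lceil2e/c\rceil\le7/c$, $t=\lfloor cd/7\rfloor$ and $s=\lceil ct\rceil$. We claim that $m_d(c)\ge2^{ct}$. This is trivial for $t=0$, so assume $t\ge1$.

The fraction of words in $[q]^t$ that agree with a given word in at least $s$ coordinates is at most

$$\binom tsq^{-s}\le\Big(\frac{et}{sq}\Big)^s\le2^{-ct}.$$

We can therefore select at least $2^{ct}$ words, any two of which agree in at most $s-1$ coordinates. Their graphs are $t$-element subsets of a set of size $qt\le d$. For $m<2^{ct}$, Lemma 9 gives $\Gamma_d(m)\le(s-1)/t<c$. Hence $m_d(c)\ge2^{ct}\ge2^{c^2d/7-1}$. $\Box$

**Discussion on computation.** Lemma 6 does not give a polynomial-time algorithm. When $d$ is part of the input, no such algorithm can match the guarantees above unless P = NP.

**Proposition 1.** *For rational data and rational $0\le c\le\cos(\pi/2m)$, a menu of at most $dm$ layouts with guarantee at least $c/d$ can be computed in time polynomial in $m$ and the input length. For any fixed $\delta\in(0,1)$, no polynomial-time algorithm always lists a menu with guarantee at least $d^{-1+\delta}$, unless P = NP.*

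*Proof:* Apply Theorem 1 to each segment separately, and take the union of the menus. Some segment contributes at least a $1/d$ fraction of the optimal revenue. Its menu, with a suitable organic plan, earns at least $c$ times that contribution.

For the second claim, take a graph on $[d]$, and set $p_g=1/d$ and $w_{0,g}=1$. For each edge, create two sponsored products whose only valid positions are two new positions, one for each endpoint. The first product, when placed in the position of endpoint $g$, has weight $2d$ for segment $g$. All other sponsored weights and all sponsored revenues are zero.

For every layout $x$, the set $I(x)=\{g:B_g(x)=1\}$ is independent. Moreover, every independent set is contained in some $I(x)$. Offer one organic product with revenue 1 and weight 1 for every segment. The plan $y$ that displays it satisfies

$$|I(x)|\le2d\,f(x,y)\le|I(x)|+1.$$

A menu with guarantee $d^{-1+\delta}$ thus contains a layout for which $I(x)$, or a single vertex, is within a factor $2d^{1-\delta}$ of a maximum independent set. Zuckerman (2007) proved that approximation within $d^{1-\delta'}$ is NP-hard for every fixed $\delta'>0$. $\Box$

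For two segments, the algorithm in Proposition 1 approaches the optimal threshold $1/2$ as $m$ grows.

## 5. Conclusion

Under a single MNL model, a short list of sponsored layouts can be prepared without any knowledge of the organic catalog, and the worst-case revenue retained is exactly $\cos(\pi/2m)$. With two or more segments, bounded menus can lose half of the revenue, and the size needed for a constant guarantee grows exponentially in the number of segments.

Our hard instances allow an unrestricted range of weights, so bounded weights may permit better guarantees. We also leave open the factor $\log(1/c)$ in Theorem 3 and the value of choosing the menu at random.

## Appendix

**Lemma 10.** *For rational data and rational $c$, Step 2 in Section 3 can be executed in time polynomial in the input length.*

*Proof:* Scaling all weights or all revenues does not change any guarantee, because catalogs can be scaled in the same way. We may therefore assume integer data. Let $U$ be an integer of polynomial bit length that bounds every $A(x)$ and $B(x)$.

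For rational $\tau$, computing $E(\tau)$ and a maximizing layout means maximizing a ratio of affine functions, with positive denominator, over the perfect matchings of a bipartite graph. This takes polynomial time (Megiddo 1979). We call this procedure the oracle.

Two nonparallel lines with parameters $(A,B)$ and $(A',B')$ cross at

$$\tau=\frac{AB'-A'B}{AB'-A'B+B-B'}.$$

Every breakpoint of $E$ thus has denominator at most $D=2U^2$, and every piece has length at least $1/D^2$.

Let $W$ be the least power of two greater than $2D^2$, and consider the grid of odd multiples of $1/W$ in $(0,1)$. No grid point is a breakpoint, and every piece contains a grid point. At a grid point in piece $j$, the oracle therefore returns a layout whose line is $\bar\ell_j$.

Each endpoint of $J_j$ is 0, 1, or the unique solution of $\bar\ell_j=c\,\bar\ell_{j'}$ for some $j'$. It is thus a rational number of polynomial bit length. The grid point lies in $J_j$, and one oracle call tests membership in $J_j$. Bisection followed by continued-fraction rounding recovers $\lambda_j$ and $\mu_j$ exactly.

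Since $\lambda_j$ is nondecreasing in $j$, binary search over the grid finds the largest $j$ with $\lambda_j\le\tau_i$ in $O(\log W)$ such computations. $\Box$

**Lemma 11.** *The sets $G_\sigma$ in Lemma 6 form a system of VC dimension $O(d\log d)$.*

*Proof:* Each $G_\sigma$ has the form

$$\Big\{x\in\mathcal X:\sum_gp_g\frac{A_g(x)+a_g}{B_g(x)+b_g}\ge\zeta\Big\}$$

with $a,b\in\mathbb R^d_{\ge0}$ and $\zeta\in\mathbb R$. Multiply the inequality by the positive quantity $\prod_g(B_g(x)+b_g)$. Membership of a fixed $x$ is then determined by the sign of a polynomial of degree at most $d+1$ in the $2d+1$ variables $(a,b,\zeta)$.

Warren's bound, in the form stated by Goldberg and Jerrum (1995), says that $n\ge r$ real polynomials of degree at most $\Delta$ in $r$ variables have at most $(8e\Delta n/r)^r$ sign patterns, with zero allowed as a sign. If $n\ge2d+1$ layouts are shattered, it follows that $2^n\le(8en)^{2d+1}$. Hence $n=O(d\log d)$. $\Box$
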